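# Graph-Relational Exact Recovery: One Degree of Personalization per Attacked Client

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linear graph hypernetwork recovers the models of attacked clients exactly when their columns of the aggregation matrix lie in the span of the honest columns. The complete graph guarantees this but imposes one common model. The empty graph permits $n$ independent models but recovers none. We ask how much personalization exact recovery must cost. With $m$ attacked clients, at most $n-m$ degrees of freedom can remain. We prove that unweighted graphs with mean aggregation attain this bound exactly. They do so against every set of $m\le cn$ clients, where $c>0$ is an absolute constant. They also do so against a random set at any attack ratio, with failure probability $e^{-\Omega(n-m)}$. The first result gives symmetric 0/1 matrices that generate real maximum distance separable codes of linear dimension and linear distance. It also extends the existence of nut graphs from nullity one to linear nullity.**

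***Index Terms*—Personalized federated learning, graph hypernetworks, MDS codes, singular graphs, random matrices.**

## I. Introduction

Personalized federated learning gives each client its own model while letting clients learn from one another. Hypernetworks do this by generating all models from client embeddings [2]. In *Panacea*, Lin, Lan, He, and Li [1] first average the embeddings over a client relation graph, so that honest clients carry information about attacked ones.

Their linear analysis contains two conditions that conflict. The guarantee of full expressiveness [1, Theorem III.1] requires an invertible aggregation matrix. Zero risk under attack [1, Theorem III.3 and Lemma III.4] requires the attacked columns of that matrix to depend on the others. Their two examples, the empty graph and the clique, each meet one condition and give up the other entirely. This raises a question: *How large can the rank of a client graph be if it recovers $m$ attacked clients exactly?*

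Dimension counting gives the upper bound $n-m$. The obvious design, disjoint cliques of at least $m+1$ clients, reaches only $\lfloor n/(m+1)\rfloor$. Generic real weights would close the gap, but mean aggregation has no weights to choose. Attaining the bound requires a symmetric 0/1 matrix in which all minors of order $n-m+1$ vanish and no minor of order $n-m$ does.

We make three contributions. First, for every large $\rho$ we construct a random graph model of rank at most $\rho$ in which $\rho$ sampled clients determine all others, except with probability $e^{-\Omega(\rho)}$. Second, we deduce that the optimal rank is exactly $n-m$, for worst-case attacks with $m\le cn$ and for random attacks whenever $n-m$ is large. Third, we prove an exponential singularity bound for matrices whose rows come from a high-entropy distribution with no independence among coordinates.

## II. Related Work

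*Recovery on graphs:* The analysis in [1] expresses the risk of a given graph through a projection residual. It does not optimize over graphs. Chen et al. [3] relate the sampling of bandlimited graph signals to erasure-robust frames. With arbitrary real edge and vertex weights, the theorem of Lovász, Saks, and Schrijver [4] answers our question: every $m$-connected graph supports a Gram matrix of $n$ vectors in general position in $\mathbb R^{n-m}$. Here every weight must be 0 or 1.

*Singular graphs:* The closest unweighted objects are nut graphs, which have nullity one and become nonsingular when any vertex is deleted. Sciriha and Gutman [5] showed that they exist for all $n\ge7$. Sciriha et al. [6] studied graphs whose nullity drops by two when any two vertices are deleted. Paley graphs of prime order have eigenspaces that are MDS codes, by Chebotarëv's theorem (see [7]), but the corresponding eigenvalues are irrational. For the eigenvalues $0$ and $-1$ relevant here, we know of no earlier such construction with both rank and nullity unbounded.

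*Codes:* Fukshansky, Needell, and Sudakov [8] obtained rectangular matrices with small integer entries and no vanishing maximal minor, by a union bound that we reuse. Such matrices need no dependencies among their rows, whereas ours need $m$. Storage codes [9] use $\mathbf A+I$ as a parity-check matrix over $\mathbb F_2$ and seek low rank. We borrow the unique-neighbor argument from expander codes [10], and the idea of summing a few precoded symbols from Raptor codes [11].

*Random matrices and additive energy:* Exponential singularity bounds for independent entries begin with Kahn, Komlós, and Szemerédi [12] and are now sharp [13], [14]. Our exponent is much smaller, but our rows have dependent coordinates. Sorting normal vectors by arithmetic scale comes from Rudelson and Vershynin [15], and counting them by residues from Ferber et al. [16]. Our count uses the Halász–Montgomery large values argument [17]. Passing to a part of a set with extremal additive energy is akin to Shkredov's connected subsets [18]. We carry it out using an inequality of Kane and Tao [19].

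## III. Proposed Construction

### A. Problem Formulation and Notations

Let $\mathbf A$ be the adjacency matrix of a simple graph on $n$ clients. Put $M=\mathbf A+I$, and let $\Delta$ be the diagonal matrix of its column sums. As in [1], an $L$-layer linear graph hypernetwork, $L\ge1$, outputs the models
$$\Theta=WVG,\qquad G=(M\Delta^{-1})^L,$$
with one column per client. Attacked clients supply no information. The risk derived in [1] for an attacked set $S$ is proportional to
$$r(G,S)=\|(I-G_{S^c}G_{S^c}^{\dagger})G_S\|_F^2,$$
where subscripts select columns. The graph *tolerates* $S$ if $r(G,S)=0$. Equivalently, every $\Theta$ that the hypernetwork can generate is determined by its columns outside $S$.

Each row of $\Theta$ ranges over the row space of $G$, so $\operatorname{rank}G$ counts the degrees of personalization. We call it the *rank* of the graph.

The matrix $M\Delta^{-1}$ is similar to a symmetric matrix, so $\ker G=\Delta\ker M$. Hence, at every depth, the rank is $\operatorname{rank}M$, and $S$ is tolerated exactly when the columns of $M$ outside $S$ span all its columns. In particular, tolerating even one set of $m$ clients forces
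$$\operatorname{rank}M\le n-m.\tag{1}$$

We write $\mathrm e(t)=e^{2\pi it}$ and $\hat f(\xi)=\sum_xf(x)\mathrm e(\langle\xi,x\rangle)$ for $\xi\in(\mathbb R/\mathbb Z)^N$. Norms of $f$ use counting measure, and norms of $\hat f$ use Haar probability measure. We fix $\epsilon=10^{-9}$ and $\gamma=10^{-6}$.

### B. Our Construction

*Overview:* Clients hold binary words and positions, which we call addresses. An edge is decided by reading one client's word at another client's address. The words lie in a fixed subspace, which keeps the rank down. They also have nearly full entropy, which prevents further dependencies.

**Definition III.1 (Codebook):** An $(N,k,\delta)$-codebook consists of a lattice $\Lambda\subseteq\mathbb Z^N$ of rank $k$ and a probability measure $\nu$ on $\Lambda\cap\{0,1\}^N$ with three properties.

*Property III.1 (Distance):* Every nonzero $w$ in the real span of $\Lambda$ has $w(1)=0$ and takes no single value at more than $(1-\delta)N$ coordinates.

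*Property III.2 (Entropy):* $\nu(x)\le2^{-N}e^{\gamma N}$ for all $x$.

*Property III.3 (Spread):* Every coset of a proper subgroup of $\Lambda$ has measure at most $4/5$.

**Lemma III.2:** There is an absolute constant $\delta>0$ such that, for all large $N$, an $(N,k,\delta)$-codebook exists for all but at most $32\epsilon N$ of the integers $k\in[(1-200\epsilon)N,N]$.

The proof is in Section III-C.

*Parameters:* Fix this $\delta$ and an even integer $D\ge30/\delta$. A *block* is a pair $b=(a,j)\in\mathbb Z_3\times[D]$. Given a large target rank $\rho$, write $\rho=3+\kappa+2K$ with $\kappa\in\{1,2\}$, and set
$$N=\left\lfloor\frac{K}{3D(1-100\epsilon)}\right\rfloor.$$

Split $K$ into $3D/2$ nearly equal integers $s=(2-200\epsilon)N+O(1)$. Each $s$ has $200\epsilon N-O(1)$ ordered representations as a sum of two integers in the interval of Lemma III.2. At most $64\epsilon N$ of these use an exceptional integer. We can therefore give each block a codebook $(\Lambda_b,\nu_b)$ of rank $k_b$ in that interval, with $\sum_bk_b=K$. Let $E_b$ be an $N\times k_b$ matrix whose columns form a basis of $\Lambda_b$.

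*Clients:* Each client independently makes the following choices. All are uniform except the last.

1. It joins one of four classes $P_0,P_1,P_2,R$. A client in $R$ also joins one of $\kappa$ subclasses. The three classes $P_a$ and the subclasses of $R$ are the *groups*.
2. A client in $P_a$ picks an address $i_b\in[N]$ for each of the $D$ blocks $b=(a,j)$.
3. A client in $P_a$ *subscribes* to one block $(a+1,j)$. A client in $R$ subscribes to three blocks $(0,j_0),(1,j_1),(2,j_2)$.
4. For each subscription $b$, it draws a word $x_b=E_bz_b$ from $\nu_b$.

*Edges:* Every group is a clique. If $u$ subscribes to $b=(a,j)$ and $v\in P_a$, join $u$ and $v$ when the word $x_b$ of $u$ has a 1 at the address $i_b$ of $v$. There are no other edges. At most one rule applies to any pair, because the arcs $a\to a+1$ on $\mathbb Z_3$ contain no loop or two-cycle.

*Features:* Give each client the vector $\phi=(g,(h_b)_b,(z_b)_b)\in\mathbb Z^\rho$. Here $g$ is the indicator of its group and $h_b$ is row $i_b$ of $E_b$. A missing address or subscription contributes a zero vector. Then
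$$M_{uv}=\langle g^u,g^v\rangle+\sum_b\left(\langle h_b^u,z_b^v\rangle+\langle z_b^u,h_b^v\rangle\right),$$
including when $u=v$. If $\Phi$ has the features as its rows, this reads
$$M=\Phi B\Phi^\top,\qquad B=I_{3+\kappa}\oplus\begin{pmatrix}0&I_K\\I_K&0\end{pmatrix}.\tag{2}$$

### C. Theoretical Analysis

**Theorem III.3:** There are absolute constants $c_0>0$ and $\rho_0$ such that, for every $\rho\ge\rho_0$, the features of $\rho$ independent clients form a basis of $\mathbb R^\rho$ with probability at least $1-e^{-c_0\rho}$.

We first derive the answer to our question.

**Theorem III.4 (Worst-case attacks):** There is an absolute constant $c>0$ such that, for all integers $n\ge1$ and $0\le m\le cn$, some graph on $n$ clients has rank exactly $n-m$ and tolerates every set of $m$ clients.

*Proof of Theorem III.4:* For $m=0$, take the empty graph. Otherwise put $\rho=n-m$. If $c\le1/(2\rho_0)$, then $\rho\ge n/2\ge\rho_0$. Sample $n$ clients. The probability that some $\rho$ of their features are dependent is at most
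$$\binom nm e^{-c_0\rho}\le(e/c)^{cn}e^{-c_0n/2}<1$$
for small $c$. Fix an outcome in which this does not happen. Column $v$ of $M$ is $\Phi B\phi^v$, and $\Phi B$ is injective. Thus $M$ has rank $\rho$, and any $\rho$ of its columns span the rest. □

**Theorem III.5 (Random attacks):** For all $m\ge0$ and $n\ge m+\rho_0$, some graph on $n$ clients has rank exactly $n-m$ and tolerates all but at most a fraction $e^{-c_0(n-m)}$ of the sets of $m$ clients.

*Proof of Theorem III.5:* Sample $n$ clients with $\rho=n-m$. The expected fraction of dependent $\rho$-sets of features is at most $e^{-c_0\rho}<1$. Choose an outcome that meets this bound. Then $\Phi$ has rank $\rho$, and we conclude as before. □

Both ranks are optimal by (1). Plotkin's classical argument shows that the worst-case theorem needs some restriction on $m/n$.

**Proposition III.6:** If $n/2\le m<n$, a graph that tolerates every set of $m$ clients has rank at most $n/(2m+2-n)$.

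*Proof of Proposition III.6:* Every nonzero vector in the row space of $M$ has at least $m+1$ nonzero entries. Let $\rho$ be the rank. Then $\rho$ independent rows, together with zero, are binary words at pairwise distance at least $m+1$. Counting disagreements by coordinate gives $\binom{\rho+1}2(m+1)\le n(\rho+1)^2/4$, which rearranges to the claim. □

*Independence of the features:* We use the following lemma, proved after Theorem III.3.

**Lemma III.7:** Let $(\Lambda,\nu)$ be an $(N,k,\delta)$-codebook with $N$ large and $k\ge N/2$. Let the rows of a $u\times k$ matrix $Z$ be the coordinates, in a basis of $\Lambda$, of independent samples from $\nu$. For every fixed rational $k\times u$ matrix $Q$ of rank $k$,
$$\Pr[\det(QZ)=0]\le4Ne^{-\gamma N}.$$

*Proof of Theorem III.3:* Call an event *likely* if it fails with probability $e^{-\Omega(N)}$. All implied constants are absolute, and $N=\Theta(\rho)$. Write the square feature matrix as $\Phi=[F\mid(Z_b)_b]$, where $F$ contains the group and address columns. Reveal the groups first. By Chernoff's bound, it is likely that all groups are nonempty and that each class has between $1.499DN$ and $1.501DN$ clients.

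*Step 1: $F$ has full column rank.* Fix $a$ and reveal the addresses in $P_a$ one client at a time. Let $C_j$ be the real span of $\Lambda_{(a,j)}$, and write $i_j$ for $i_{(a,j)}$. Let $Y$ be the space of tuples $(t,w_1,\dots,w_D)\in\mathbb R\oplus\bigoplus_jC_j$ such that
$$t+\sum_jw_j(i_j)=0\tag{3}$$
for every client revealed so far. If $d=\dim Y\ge1$, we claim that the next client leaves $Y$ unchanged with probability at most
$$\min\{1-\delta,\ e^{-(d-1)/N}\}.\tag{4}$$

For the first bound, fix a nonzero tuple in $Y$. If all $w_j$ vanish, (3) cannot hold. Otherwise choose $w_j\ne0$, condition on the other addresses, and apply Property III.1.

For the second bound, let $Y_j\subseteq Y$ be defined by $t=0$ and $w_1=\dots=w_{j-1}=0$. Let $d_j$ be the dimension of its projection to $C_j$, so that $\sum_jd_j\ge d-1$. Reveal $i_D,\dots,i_1$ in that order. Given $i_{j+1},\dots,i_D$, requiring (3) throughout $Y_j$ prescribes the functional $w_j\mapsto w_j(i_j)$ on this projection. The $N$ coordinate functionals include $d_j$ independent ones and, at coordinate 1, the zero functional. So at most $N-d_j$ addresses give the prescribed functional. The product $\prod_j(1-d_j/N)$ is at most $e^{-(d-1)/N}$, which proves (4).

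Initially $d\le DN+1$. While $d>3N$, each client lowers $d$ with probability greater than $0.95$. It is therefore likely that $d\le3N$ after $\lceil1.1DN\rceil$ clients. Since $0.2D\delta\ge6$, it is likely that $d=0$ after another $\lceil0.2DN\rceil$ clients. The class $P_a$ is large enough for both phases.

When $Y=0$, we can choose $1+\sum_jk_{(a,j)}$ clients of $P_a$ with independent rows in $F$. Do this for each $a$, and choose one client from each subclass of $R$. These clients index a nonsingular square submatrix of $F$. Call the remaining $K$ clients *free*.

*Step 2: assigning the free clients.* We show that the free clients can likely be partitioned into sets $T_b$, where $T_b$ consists of exactly $k_b$ subscribers to $b$.

Reveal the subscriptions, which are independent of Step 1. Both of the following are likely:

- Each block has between $0.49N$ and $0.51N$ free subscribers outside $R$.
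- Each triple $(j_0,j_1,j_2)$ is chosen by between $1.49N/D^2$ and $1.51N/D^2$ free clients in $R$.

Assign every free client outside $R$ to its only subscription. Block $b$ then needs $n_b\in[0.48N,0.51N]$ more clients, and $\sum_bn_b$ equals the number of free clients in $R$. By Hall's theorem, it suffices to show that for each set $\mathcal B$ of blocks, at most $\sum_{b\in\mathcal B}n_b$ of these clients have all three subscriptions in $\mathcal B$.

Write $|\mathcal B|=3D\zeta$. By the AM–GM inequality, at most a fraction $\zeta^3$ of the triples lie in $\mathcal B$. If $\zeta\le1/2$, the number of clients in question is at most
$$1.51DN\zeta^3\le1.44DN\zeta\le\sum_{b\in\mathcal B}n_b.$$
If $\zeta>1/2$, the number of other free clients in $R$ is at least
$$1.49DN(1-\zeta^3)\ge1.53DN(1-\zeta)\ge\sum_{b\notin\mathcal B}n_b.$$
Hall's condition follows in both cases.

*Step 3: inserting the words.* Let the columns of $Z_b^0$ be the standard basis vectors indexed by $T_b$. After reordering rows, $[F\mid(Z_b^0)_b]$ is block triangular and nonsingular. We replace the matrices $Z_b^0$ by $Z_b$ one at a time, revealing the words of block $b$ at its turn.

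Suppose the matrix is nonsingular just before the turn of $b$. Let $Q$ be a rational $k_b\times\rho$ matrix whose kernel is the span of all current columns outside $Z_b^0$. Then $QZ_b^0$ is nonsingular, so the columns of $Q$ indexed by subscribers to $b$ have rank $k_b$. The rows of $Z_b$ are fresh independent samples at these subscribers and zero elsewhere. By Lemma III.7, $QZ_b$ is likely to be nonsingular, and then so is the new matrix. After $3D$ replacements the matrix is $\Phi$. □

*Proof of Lemma III.7:* Choose $k$ columns of $Q$ whose determinant is nonzero and has the least 2-adic valuation. Multiply $Q$ on the left by the inverse of this submatrix. By Cramer's rule, all entries now have odd denominators. Condition on the rows of $Z$ outside the chosen indices. The rows of $QZ$ become $z_i+v_i$ for $1\le i\le k$, where the $z_i$ are independent copies of the coordinate vector $z$. The $v_i$ are fixed and have odd denominators, so they can be reduced modulo any power of two.

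Let $J$ be the largest integer with $2^J\le e^{\gamma N}$. For $1\le j\le J$ and $q=2^j$, call $w\in\mathbb Z^k$ *biased at level $j$* if
$$|\mathbb E\,\mathrm e(\theta\langle w,z\rangle/q)|\ge q^{-2}\quad\text{for some odd }\theta.\tag{5}$$
This depends only on $w$ modulo $q$.

*Counting biased residues.* We claim that their number is at most
$$e^{N/100}(1+q/30)^k.\tag{6}$$
Let $\Omega=(q^{-1}\mathbb Z/\mathbb Z)^N$. Fix a coset of $\Omega$ in the torus, and let $X$ be the set of its points with $|\hat\nu(\xi)|\ge q^{-2}$. Choose unit complex numbers $c_\xi$ with $c_\xi\hat\nu(\xi)=|\hat\nu(\xi)|$, and put $\Pi(\omega)=\prod_i|\cos\pi\omega_i|$. By Cauchy–Schwarz and Property III.2,
$$|X|^2q^{-4}\le\mathbb E_{x\sim\nu}\Big|\sum_{\xi\in X}c_\xi\mathrm e(\langle\xi,x\rangle)\Big|^2\le e^{\gamma N}\sum_{\xi,\xi'\in X}\Pi(\xi-\xi').$$
Since $|\cos\pi t|\le e^{-\pi t^2}$ for $|t|\le1/2$,
$$\sum_{\omega\in\Omega}\Pi(\omega)^{900}\le\Big(\sum_{l\in\mathbb Z}e^{-900\pi l^2/q^2}\Big)^N\le(1+q/30)^N.$$
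Now use $\Pi\le\tau+(\Pi/\tau)^{900}$ with $\tau=e^{-6\gamma N}$. This gives
$$|X|^2e^{-5\gamma N}\le|X|^2e^{-6\gamma N}+|X|e^{5400\gamma N}(1+q/30)^N.$$
Hence $X$ occupies at most a fraction $e^{5406\gamma N}(1/q+1/30)^N$ of its coset.

Let $E$ be the basis matrix of $\Lambda$. For each residue $w$, choose a real vector $\xi(w)$ with $E^\top\xi(w)=w/q$. If $w$ and $\omega\in\Omega$ are independent and uniform, then $qE^\top(\xi(w)+\omega)$ is uniform modulo $q$. The same fraction therefore bounds the proportion of residues satisfying (5) with $\theta=1$. We may lower the exponent $N$ of $1/q+1/30<1$ to $k$. Multiplying by $q^k$, and by at most $q\le e^{\gamma N}$ choices of $\theta$, proves (6).

*Concentration at the first biased level.* For $w\in\mathbb Z^k$ with an odd entry, put
$$\psi_j(w)=\max_t\Pr[\langle w,z\rangle\equiv t\pmod{2^j}].$$
This is nonincreasing in $j$, and Property III.3 gives $\psi_1(w)\le4/5$. If $w$ is unbiased at levels $1,\dots,j$, Fourier inversion gives
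$$\psi_j(w)\le2^{-j}\Big(1+\sum_{l=1}^j2^{l-1}4^{-l}\Big)\le\tfrac32\,2^{-j}.\tag{7}$$
If $j$ is the first biased level, it follows that $\psi_j(w)\le\min\{4/5,3/q\}$. Thus
$$(1+q/30)\,\psi_j(w)\le\tfrac45+\tfrac1{10}=0.9.\tag{8}$$

*Conclusion.* Fix $i$. As a function of the other $k-1$ rows, choose an integer vector $w$ that has an odd entry and is orthogonal to all of them. Take a union bound over its first biased level and its residue at that level. By (6) and (8), $w$ is biased at some level $j\le J$ with probability at most
$$\sum_{j\le J}e^{N/100}(1+2^j/30)\,0.9^{k-1}\le e^{-\gamma N},$$
since $k\ge N/2$. If there is no such level, (7) shows that row $i$ is orthogonal to $w$ with conditional probability at most $3e^{-\gamma N}$. So row $i$ lies in the span of the others with probability at most $4e^{-\gamma N}$. Summing over $i$ finishes the proof. □

*Existence of codebooks:* Put $p_0=4/\log_26$. Kane and Tao [19, Lemma 8 and Remark 9] proved that for all $s,t\ge0$ and every $f$ supported on $\{0,1\}^N$,
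$$(s^4+4s^2t^2+t^4)^{1/4}\le(s^{p_0}+t^{p_0})^{1/p_0},\qquad\|\hat f\|_4\le\|f\|_{p_0}.\tag{9}$$
Recall that $\|\hat f\|_4^4=\sum_{x_1+x_2=x_3+x_4}\prod_if(x_i)$ for real $f$. This quantity is invariant under the reflections $x(i)\mapsto1-x(i)$ of the cube.

*Proof of Lemma III.2:*

*Step 1: distance.* Fix a small $\eta>0$, and put $h=\lceil\eta N\rceil$ and $\delta=\eta^2/(12e^3)$. Let each column of an $h\times N$ matrix $H$ be the sum of four independent uniform standard basis vectors. For $1\le s\le\delta N$, the probability that some $s$ columns meet at most $2s$ rows is at most
$$\binom Ns\binom h{2s}(2s/h)^{4s}\le(4e^3Ns/h^2)^s\le3^{-s}.$$
These bounds sum to less than one, so we can fix $H$ with no such set of columns. Every nonempty set of at most $\delta N$ columns then meets some row exactly once. Hence every nonzero vector in $\ker H$ has more than $\delta N$ nonzero entries.

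On the cube, $Hx$ takes at most $\binom{4N+h}h\le(5e/\eta)^h$ values. Among the points whose first $\lceil\delta N\rceil$ coordinates vanish, let $\mathcal X$ be a largest set on which $Hx$ is constant. For a small enough absolute $\eta$, we have $|\mathcal X|\ge e^{-\epsilon N}2^N$. The real span of $\mathcal X-\mathcal X$ has Property III.1, and retains it under coordinate sign changes.

*Step 2: dimension.* Put $p=5/3$, $\sigma=1/p_0-1/p$, and $\lambda=2^\sigma=6^{1/4}2^{-3/5}$. Then $\sigma>1/25$ and $1/32<\ln\lambda<1/30$. Let $\beta_k$ be the maximum of $\|\hat f\|_4$ over all $f\ge0$ with $\|f\|_p=1$ whose support lies in $\mathcal X$ and has affine dimension at most $k$. Clearly $\beta_0=1$. We claim that
$$\beta_{k-1}\le\beta_k\le\lambda\beta_{k-1},\qquad\beta_N\ge e^{-\epsilon N}\lambda^N.\tag{10}$$

Monotonicity is immediate, and so is the upper bound for a point mass. For any other $f$, split $f=f_0+f_1$ along a coordinate that is not constant on its support. Both parts have affine dimension at most $k-1$, and
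$$\|\hat f\|_4^4=\|\hat f_0\|_4^4+4\|\hat f_0\hat f_1\|_2^2+\|\hat f_1\|_4^4.$$
Cauchy–Schwarz, (9), and Hölder's inequality give
$$\|\hat f\|_4\le\lambda\big(\|\hat f_0\|_4^p+\|\hat f_1\|_4^p\big)^{1/p}\le\lambda\beta_{k-1}.$$
For the last claim, average $1_{\mathcal X}$ over all $2^N$ reflections to obtain the constant $|\mathcal X|/2^N$ on the cube. The triangle inequality gives $\|\widehat{1_{\mathcal X}}\|_4\ge e^{-\epsilon N}6^{N/4}$, while $\|1_{\mathcal X}\|_p\le2^{3N/5}$. This proves (10).

By (10), the equality $\beta_k=\beta_{k-1}$ holds for at most $32\epsilon N$ values of $k$. Fix any other $k\in[(1-200\epsilon)N,N]$, and let $f$ attain $\beta_k$. Its support has affine dimension exactly $k$, and
$$\beta_k\ge e^{-\epsilon N}\lambda^k\ge e^{-8\epsilon N}\lambda^N.\tag{11}$$

*Step 3: spread.* Let $\mu=f^p$, a probability measure. Draw a quadruple with $x_1+x_2=x_3+x_4$ with probability proportional to $\prod_if(x_i)$. Its four marginals agree by symmetry. At the maximizer, the derivative of $\log\|\hat f\|_4-\log\|f\|_p$ with respect to $\log f(x)$ vanishes for each $x$ in the support. This says that each marginal is $\mu$.

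Let $U$ be a coset of a subgroup of $\mathbb Z^N$, with $t=1-\mu(U)\in(0,1)$. If three members of the quadruple lie in $U$, so does the fourth. The number of members outside $U$ thus has mean $4t$ and never equals one. So all four lie in $U$ with probability at least $1-2t$. By maximality of $f$,
$$1-2t\le\frac{\|\widehat{f1_U}\|_4^4}{\beta_k^4}\le\|f1_U\|_p^4=(1-t)^{12/5}\le1-\tfrac{12}5t+\tfrac{42}{25}t^2.$$
Hence $t\ge5/21$. Every coset therefore has $\mu$-measure equal to $1$ or at most $16/21$.

*Step 4: entropy.* Let $T=\{x:\mu(x)>2^{-N}e^{500\epsilon N}\}$, so that $|T|\le2^Ne^{-500\epsilon N}$. The marginal identity, Hölder's inequality, (9), and (11) give
$$\mu(T)=\beta_k^{-4}\int\widehat{f1_T}\,\hat f\,\overline{\hat f^{\,2}}\le\frac{\|f1_T\|_{p_0}}{\beta_k}\le\frac{|T|^\sigma}{\beta_k}\le e^{-12\epsilon N}.$$
Let $\nu$ be $\mu$ conditioned on the complement of $T$. For large $N$ it has Property III.2.

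Finally, reflect the cube so that the support of $\mu$ contains zero, and let $\Lambda$ be the lattice generated by that support. It has rank $k$, and it has Property III.1 by Step 1. No coset of a proper subgroup of $\Lambda$ contains the whole support of $\mu$. Each such coset therefore has $\nu$-measure at most $(16/21)/(1-e^{-12\epsilon N})\le4/5$. This is Property III.3. □

## IV. Discussion

The theorems have three further consequences.

❶ *Nut graphs of linear nullity.* Take $1\le m\le cn$ and the graph constructed in Theorem III.4. Its complement has adjacency matrix $\mathbf 1\mathbf 1^\top-M=\Phi B'\Phi^\top$. Here $B'$ arises from $B$ in (2) by replacing $I_{3+\kappa}$ with $\mathbf 1\mathbf 1^\top-I_{3+\kappa}$ and negating the second summand, so $B'$ is nonsingular. The complement thus has nullity exactly $m$, and deleting any $m$ vertices leaves a nonsingular graph. The case $m=1$ is a nut graph.

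❷ *Lying clients.* Suppose $m=2t\le cn$ and up to $t$ unidentified clients report arbitrary models. Two outputs of the hypernetwork that each disagree with at most $t$ reports differ in at most $m$ columns, so they coincide. All true models therefore remain identifiable at rank $n-2t$.

❸ *Random and chosen attacks differ sharply.* At any fixed attack ratio $\alpha\in(1/2,1)$, random attacks leave rank $(1-\alpha)n$ available. By Proposition III.6, worst-case attacks leave less than $1/(2\alpha-1)$.

*Limitations:* The results concern exact recovery in the linear model. They give no bound on noise amplification, and we report no experiments. The graphs are dense and must be designed, whereas [1] takes the graph as given. The codebooks are not explicit, $c$ is very small, and $\rho_0$ is very large. The optimal worst-case rank for $cn<m\le n/2$ remains open.

## V. Concluding Remarks

The empty graph and the clique both satisfy the identity that rank plus tolerance equals $n$. We have shown that unweighted graphs achieve the same identity for every worst-case tolerance up to a constant fraction of $n$, and at every attack ratio when the attacked set is random. In these ranges, mean aggregation gives up no rank compared with arbitrary real weights: exact recovery costs one degree of personalization per attacked client.

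## References

[1] W. Lin, H. Lan, H. He, and B. Li, "Graph-relational federated learning: Enhanced personalization and robustness," *IEEE Trans. Dependable Secure Comput.*, 2025, doi: 10.1109/TDSC.2025.3574329.

[2] A. Shamsian, A. Navon, E. Fetaya, and G. Chechik, "Personalized federated learning using hypernetworks," in *Proc. Int. Conf. Mach. Learn.*, 2021.

[3] S. Chen, R. Varma, A. Sandryhaila, and J. Kovačević, "Discrete signal processing on graphs: Sampling theory," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[4] L. Lovász, M. Saks, and A. Schrijver, "Orthogonal representations and connectivity of graphs," *Linear Algebra Appl.*, vol. 114/115, 1989; correction, vol. 313, 2000.

[5] I. Sciriha and I. Gutman, "Nut graphs: Maximally extending cores," *Utilitas Math.*, vol. 54, pp. 257–272, 1998.

[6] I. Sciriha, M. Debono, M. Borg, P. W. Fowler, and B. T. Pickup, "Interlacing-extremal graphs," *Ars Math. Contemp.*, vol. 6, pp. 261–278, 2013.

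[7] B. Alexeev, J. Cahill, and D. G. Mixon, "Full spark frames," *J. Fourier Anal. Appl.*, vol. 18, 2012.

[8] L. Fukshansky, D. Needell, and B. Sudakov, "An algebraic perspective on integer sparse recovery," *Appl. Math. Comput.*, vol. 340, 2019.

[9] A. Barg, M. Schwartz, and L. Yohananov, "Storage codes on coset graphs with asymptotically unit rate," *arXiv:2212.12117*.

[10] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[11] A. Shokrollahi, "Raptor codes," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[12] J. Kahn, J. Komlós, and E. Szemerédi, "On the probability that a random ±1-matrix is singular," *J. Amer. Math. Soc.*, vol. 8, 1995.

[13] K. Tikhomirov, "Singularity of random Bernoulli matrices," *Ann. Math.*, vol. 191, 2020.

[14] X. Hu, Z. Song, and X. Wu, "Sharp singularity asymptotics for discrete random matrices," 2026, *arXiv:2609.39463*.

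[15] M. Rudelson and R. Vershynin, "The Littlewood–Offord problem and invertibility of random matrices," *Adv. Math.*, vol. 218, 2008.

[16] A. Ferber, V. Jain, K. Luh, and W. Samotij, "On the counting problem in inverse Littlewood–Offord theory," *J. London Math. Soc.*, vol. 103, 2021.

[17] H. L. Montgomery, *Topics in Multiplicative Number Theory*. Berlin, Germany: Springer, 1971.

[18] I. D. Shkredov, "On sets with small doubling property," *Math. Notes*, vol. 84, 2008.

[19] D. Kane and T. Tao, "A bound on partitioning clusters," *Electron. J. Combin.*, vol. 24, no. 2, 2017, *arXiv:1702.00912*.
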